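# Heavy Tails and the Null Distribution of the Maximum Distance Correlation

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks which marginal distributions the maximum distance correlation can tolerate when the dimensions grow like $n^\kappa$. We derive its Gumbel null limit, give a necessary and sufficient condition for that limit, and show that $1+\kappa$ moments are enough. For dimensions proportional to the sample size this is a finite variance, whereas the largest Pearson correlation needs every moment of order below six. For power-law tails of index $a$, the type 1 error of the associated chi-square test tends to one when $|a-1|<\kappa$ and to zero when $|a-1|>\kappa$. The test thus fails in a window centered at the Cauchy tail, and when $\kappa<1$ it becomes valid again for heavier tails. The reason is that a spuriously large unbiased distance correlation requires two coinciding outliers, which we quantify without any moment assumption.

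**Keywords:** unbiased distance correlation, heavy tails, Gumbel limit, chi-square test

## 1 Introduction

Let $(x_i,y_i)\in\mathbb R^p\times\mathbb R^q$, $i=1,\dots,n$, be a random sample from $F_{XY}$, and consider testing
$$H_0:F_{XY}=F_XF_Y\qquad\text{against}\qquad H_A:F_{XY}\ne F_XF_Y.$$
For large $p$ and $q$, Shen and Dong [1] compute the unbiased distance correlation [2, 3] between each coordinate of $X$ and each coordinate of $Y$. They calibrate the maximum by a chi-square formula based on [4], assuming finite moments of unspecified order. However, a maximum of $pq$ statistics involves each of them at tail probability $1/(pq)$, where a weak limit theorem gives no information. Which tails can this statistic tolerate in a given dimension?

For the largest off-diagonal Pearson correlation, the corresponding question has a long history [5–9]. When the dimension is proportional to $n$, the Gumbel limit holds under six moments and forces all moments of lower order. For consistent dependence measures, the closest result is the Gumbel limit of Drton, Han and Shi [10] for rank correlations. It allows faster dimension growth than we do, but it needs bounded kernels with uniformly bounded eigenfunctions, which excludes distance correlations of unbounded data. Sums of marginal distance covariances are studied in [11, 12]. Leyder, Raymaekers and Rousseeuw [13] show that one outlier can ruin the biased distance correlation. We know of no earlier Gumbel limit or sharp tail condition for the maximum distance correlation of unbounded data.

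In this paper, we answer the question for polynomially growing dimensions. We first bound the statistic from both sides by an explicit measure of coinciding outliers. We then establish the Gumbel limit and characterize when it holds. Finally, we find the range of power-law tails on which the chi-square test fails, and show that the bias correction is essential to the low moment requirement. The appendix contains all proofs.

## 2 Background

Write $\mathbf X^s=(x^s_i)_{i\le n}$ and $\mathbf Y^t=(y^t_i)_{i\le n}$ for the columns of the data. Throughout, $n\ge4$, and $N=pq$ tends to infinity at most polynomially in $n$. Every $X^s$ has law $F$ and every $Y^t$ has law $G$. These laws are fixed and nondegenerate. By translation invariance, we take $0$ to be a median of both.

As in [1], $\delta(X,Y)=0$ means that each $X^s$ is independent of each $Y^t$. The *balanced model* is the case where all $p+q$ coordinates are independent, $F=G$, and $p\asymp q\asymp n^\kappa$ for some $\kappa>0$.

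### Maximum Distance Correlation

The U-centering of a symmetric matrix $K$ with zero diagonal keeps that diagonal and replaces the other entries by
$$K_{ij}-\frac{K_{i\cdot}+K_{j\cdot}}{n-2}+\frac{K_{\cdot\cdot}}{(n-1)(n-2)},$$
where a dot denotes summation. For $\mathbf x,\mathbf y\in\mathbb R^n$, the unbiased distance correlation $\mathrm{Dcor}_n(\mathbf x,\mathbf y)$ is the cosine of the angle between the U-centerings of $(|x_i-x_j|)$ and $(|y_i-y_j|)$. It is zero if either vanishes. The statistic of [1] is
$$\mathrm{MDcor}_n=\max_{s\le p,\,t\le q}\mathrm{Dcor}_n(\mathbf X^s,\mathbf Y^t).$$

### Null Limit of One Pair

Suppose $F$ and $G$ have finite means. Let $\lambda_1(F)\ge\lambda_2(F)\ge\cdots$ be the eigenvalues of the kernel $F(u\wedge v)-F(u)F(v)$ on $L^2(\mathbb R)$, and put $\sigma_F^2=\sum_i\lambda_i(F)^2$. The classical null limit of $n\,\mathrm{Dcor}_n$ is
$$Q=\sum_{i,j}w_{ij}(\mathcal N_{ij}^2-1),\qquad w_{ij}=\frac{\lambda_i(F)\lambda_j(G)}{\sigma_F\sigma_G},$$
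with independent standard normal $\mathcal N_{ij}$. The kernel is strictly positive on the square of $\{0<F<1\}$ and vanishes elsewhere, so its top eigenvalue is simple by Jentzsch's theorem. We may therefore set
$$w=w_{11},\qquad \Lambda=\sum_{i,j}w_{ij},\qquad \omega=\prod_{(i,j)\ne(1,1)}(1-w_{ij}/w)^{-1/2}.$$
Here $w<1$ unless $F$ and $G$ are both two-point laws.

### Hypothesis Test

The chi-square test of [1] rejects at level $\alpha$ when
$$1-F_{\chi^2_1}(n\,\mathrm{MDcor}_n+1)^N<\alpha.$$
Its critical value for $n\,\mathrm{MDcor}_n$ is $(2+o(1))\log N$. We call the test *asymptotically valid* if the upper limit of its type 1 error is at most $\alpha$ for every $\alpha\in(0,1)$.

## 3 Main Results

### 3.1 Coinciding Outliers

Moving the largest entry of $\mathbf x$ further to the right adds a matrix of the form $a_i+a_j$ to the distances, and U-centering removes it. The same effect is visible in the spacings formula for the distance variance in [14]. This suggests measuring outliers in pairs.

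**Definition 1.** Let $k(x,x')=\min(|x|,|x'|)\,1\{xx'>0\}$. For $\mathbf x,\mathbf y\in\mathbb R^n$, define
$$M(\mathbf x,\mathbf y)=\max_{i\ne j}k(x_i,x_j)\,k(y_i,y_j),\qquad D(\mathbf x)=\sum_i|x_i|-\max_i(x_i)_+-\max_i(-x_i)_+ .$$
With $0/0=0$, the *outlier index* of a pair of columns and that of the whole data set are
$$R(\mathbf x,\mathbf y)=\frac{n\,M(\mathbf x,\mathbf y)}{D(\mathbf x)D(\mathbf y)},\qquad R_n=\max_{s,t}R(\mathbf X^s,\mathbf Y^t).$$

**Theorem 1.** *Every data set with $R_n>4$ satisfies*
$$n\,\mathrm{MDcor}_n\ge R_n-4.$$
*If $\delta(X,Y)=0$, there is a constant $C$ such that, with probability tending to one,*
$$n\,\mathrm{MDcor}_n\le C(\log n)^4(1+R_n).$$

No moments are assumed. Up to logarithmic factors, any large null value of the statistic is therefore produced by two observations that are extreme in the same two coordinates.

### 3.2 Limiting Null Distribution

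When the outlier index is small, the null distribution can be identified.

**Theorem 2.** *Suppose all coordinates are independent, $F$ and $G$ have a finite moment of some order greater than one, and $R_n=o_P(\log n)$. Then for every $\gamma\in\mathbb R$,*
$$P\left(\frac{n\,\mathrm{MDcor}_n+\Lambda}{w}-2\log N+\log\log N\le\gamma\right)\to\exp\left(-\frac{\omega}{\sqrt\pi}\,e^{-\gamma/2}\right).\tag{1}$$
*The condition on $R_n$ holds in each of the following cases:*

- *(a) $F$ and $G$ have finite moments of order $a>1$, and $pq=O(n^{2a-2})$;*
- *(b) $G$ is sub-Gaussian.*

The limit (1) is also that of $N$ independent copies of $Q$. The marginal statistics can thus be treated as independent in the limit, as they are in [1], even though they share columns. In the balanced model, the theorem has a converse.

**Theorem 3.** *In the balanced model with finite mean, the following are equivalent:*

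1. *the limit (1) holds;*
2. *the chi-square test is asymptotically valid;*
3. *$P(n\,\mathrm{MDcor}_n\le C\log n)\to1$ for some constant $C$;*
4. *$n^2\,P\big(\max_{s\le p}k(x^s_1,x^s_2)\cdot\max_{t\le q}k(y^t_1,y^t_2)>n\log n\big)\to0$.*

*These statements hold if $\mathbb E|X^1|^{1+\kappa}<\infty$, and they imply $\mathbb E|X^1|^b<\infty$ for every $0<b<1+\kappa$.*

This equivalence is modeled on the one for Pearson correlation in [7, 8]. At $\kappa=1$, the critical moment order drops from six to two.

### 3.3 Power-Law Tails

We next describe what happens on both sides of the threshold, allowing an infinite mean.

**Theorem 4.** *In the balanced model, suppose $P(|X^1|>u)=u^{-a+o(1)}$ as $u\to\infty$, where $a>0$.*

1. *If $a>1+\kappa$, then (1) holds.*
2. *If $|a-1|<\kappa$, then*
$$n\,\mathrm{MDcor}_n=n^{\min(\theta,1)+o_P(1)},\qquad\theta=\frac{\kappa-|a-1|}{a}.$$
3. *If $a<1-\kappa$, then $P(n\,\mathrm{MDcor}_n\le n^{-c})\to1$ for some $c>0$.*

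The third regime comes from the denominator. When $a<1$, each distance variance is dominated by a few extreme entries of its column. If there are too few columns, the outliers that coincide across two columns are negligible on that scale.

### 3.4 Validity of the Chi-square Test

**Corollary 1.** *Fix $\alpha\in(0,1)$.*

1. *In the setting of Theorem 4, the type 1 error of the chi-square test tends to $1$ if $|a-1|<\kappa$, and to $0$ if $|a-1|>\kappa$.*
2. *Suppose $\delta(X,Y)=0$, $F$ and $G$ have a finite moment of order greater than one, and $w<1$. In either case (a) or (b) of Theorem 2, the rejection probability tends to $0$.*

The second part allows arbitrary dependence within $X$ and within $Y$.

### 3.5 Role of the Bias Correction

Let $\mathrm{MDcor}^{\mathrm b}_n$ be the same maximum computed with the ordinary double centering of [2].

**Theorem 5.** *In the setting of Theorem 4, if $1<a<1+2\kappa$, then $P(n\,\mathrm{MDcor}^{\mathrm b}_n\ge n^c)\to1$ for some $c>0$.*

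Hence for $1+\kappa<a<1+2\kappa$, the scaled biased maximum grows polynomially while the unbiased one obeys (1).

## 4 Examples

Suppose $P(|X^1|>u)=O(u^{-1-\kappa})$ in the balanced model. Then $k(x_1^1,x_2^1)$ has tail $O(u^{-2-2\kappa})$, and a product of two independent copies has tail $O(u^{-2-2\kappa}\log u)$. A union bound gives statement 4 of Theorem 3, even though the moment of order $1+\kappa$ may be infinite. For Student's $t$ coordinates with $a$ degrees of freedom, we obtain the following table.

| Order of $p$ and $q$ | Gumbel limit (1) | Type 1 error tends to 1 | Test valid again |
|---|---|---|---|
| $n^{1/2}$ | $a\ge3/2$ | $1/2<a<3/2$ | $a<1/2$ |
| $n$ | $a\ge2$ | $a<2$ | never |
| $n^2$ | $a\ge3$ | $a<3$ | never |

The peptide study in [1] tests many measurements against class labels. Labels are bounded, so case (b) applies to designs of this kind. Any moment of order greater than one then suffices in every polynomial dimension.

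## 5 Conclusion

The unbiased maximum distance correlation is disturbed only by pairs of coinciding outliers. As a result, its Gumbel limit needs far fewer moments than the Pearson analogue, and its chi-square test fails on a window of tail indices around one.

The results are asymptotic and concern the Euclidean distance in polynomial dimension. Inside the window we have found the growth exponent but not a limit law. The boundary case $a=1-\kappa$ is not treated.

---

# APPENDIX

## A1 Technical Prerequisite

The constants $c,C>0$ may change from line to line. A bound holds *with high probability* (whp) if, for every $J$, its constants can be chosen so that it fails with probability $O(n^{-J})$. Such a bound may be used for all $N$ pairs of columns at once.

We use three published results.

- **Bernstein's inequality [15].** Let $\zeta_i$ be independent centered Hilbert space vectors with $\|\zeta_i\|\le B$ and $\sum\mathbb E\|\zeta_i\|^2\le V$. Then $P(\|\sum\zeta_i\|\ge\beta)\le2\exp\{-\beta^2/(2V+2B\beta/3)\}$. The scalar bound also holds for sampling without replacement [16].
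- **Hoeffding's inequality [16].** A U-statistic of order four with kernel bounded by $B$ deviates from its mean by more than $\beta$ with probability at most $2\exp\{-\lfloor n/4\rfloor\beta^2/(2B^2)\}$.
- **Zolotarev's theorem [17].** Since the weights are summable and the largest is simple, as $\beta\to\infty$,
$$P(Q>\beta)\sim\omega\,P(w\chi_1^2>\beta+\Lambda).\tag{A1}$$

### A1.1 Level sets

For $u\ne0$, let $I_u(x)=1\{x/u>1\}$. We use the standard identities
$$k(x,x')=\int I_u(x)I_u(x')\,du,\qquad|x-x'|=|x|+|x'|-2k(x,x').$$
Fix $\mathbf x,\mathbf y\in\mathbb R^n$. For $i\ne j$, put $K_{ij}=k(x_i,x_j)$ and $L_{ij}=k(y_i,y_j)$. Write $A_x=\max_{i\ne j} K_{ij}$, $A_y=\max_{i\ne j} L_{ij}$, $D_x=D(\mathbf x)$ and $D_y=D(\mathbf y)$.

U-centering is an orthogonal projection that annihilates the matrices $(a_i+a_j)_{i\ne j}$. The inner product of the projections of $K$ and $L$ is
$$H(\mathbf x,\mathbf y)=\sum_{i\ne j}K_{ij}L_{ij}-\frac2{n-2}\sum_iK_{i\cdot}L_{i\cdot}+\frac{K_{\cdot\cdot}L_{\cdot\cdot}}{(n-1)(n-2)},\tag{A2}$$
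and $\mathrm{Dcor}_n=H(\mathbf x,\mathbf y)/\sqrt{H(\mathbf x,\mathbf x)H(\mathbf y,\mathbf y)}$.

Define the counts $r=r(u)=\sum_iI_u(x_i)$, $r'=r'(v)=\sum_iI_v(y_i)$ and $z=\sum_iI_u(x_i)I_v(y_i)$, and set
$$m=\frac{(r-1)_+(r'-1)_+}{n-2},\qquad\tilde m=\frac{rr'}{n-1}.$$
Then $D_x=\int(r-1)_+\,du\ge A_x$ and $\iint m=D_xD_y/(n-2)$. Bilinearity of (A2) gives
$$H(\mathbf x,\mathbf y)=\iint h\,du\,dv,\qquad h=z(z-1)-2zm+m\tilde m.\tag{A3}$$
If $\min(r,r')\le1$, then $h=m=0$ and $z\le1$. Otherwise $m\le\tilde m\le\min(4m,m+2)$. In both cases,
$$(z-m)^2-z\le h\le(z-m)^2+2m.\tag{A4}$$

When $\mathbf y=\mathbf x$, we have $h\ge0$. Indeed, $z=0$ if $uv<0$. If $uv>0$ and, say, $r\ge r'$, then $z=r'$ and
$$h=\frac{r'(r'-1)(n-r)(n-r-1)}{(n-1)(n-2)}.\tag{A5}$$

**Lemma A1.** *If $R=R(\mathbf x,\mathbf y)>4$, then $n\,\mathrm{Dcor}_n\ge R-4$. If $\mathbf x$ and $\mathbf y$ are independent samples from $F$ and $G$, then whp*
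$$H(\mathbf x,\mathbf x)\ge c\max\{A_x^2,\ D_x^2/\log n\},\tag{A6}$$
$$n\,\mathrm{Dcor}_n\le C(\log n)^4\Big(R+\frac1n+\frac n{D_xD_y}\iint\min(m,m^2)\Big).\tag{A7}$$

*Proof.* We claim that $h\ge2\cdot1\{z\ge2\}-4m$. For $z\le1$ this follows from (A3). For $z\ge2$, use (A4) and $(z-m)^2\ge4(z-m)-4$. The set $\{z\ge2\}$ contains a rectangle of area $M$, so
$$H(\mathbf x,\mathbf y)\ge2M-\frac{4D_xD_y}{n-2}.$$
The right side is positive when $R>4$. Moreover,
$$\sqrt{H(\mathbf x,\mathbf x)}\le\|K\|_{\mathrm F}\le\int\sqrt{r(r-1)}\,du\le\sqrt2\,D_x.\tag{A8}$$
Thus $n\,\mathrm{Dcor}_n\ge R-2n/(n-2)\ge R-4$.

Since $0$ is a median, whp $r(u)\le2n/3$ for all $u$. There is an interval of length $A_x$, on one side of $0$, on which $r\ge2$. Hence (A5) gives $H(\mathbf x,\mathbf x)\ge cA_x^2$. Next, split $\{r\ge2\}$ into $O(\log n)$ classes by the sign of $u$ and the value of $\lfloor\log_2(r-1)\rfloor$. For $u,v$ in one class, (A5) gives $h\ge c(r(u)-1)(r(v)-1)$. Integrating and applying Cauchy–Schwarz over the classes proves (A6).

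Now condition on $\mathbf x$ and on the unordered values of $\mathbf y$. There are $O(n^2)$ different counts $z$. When $r,r'\ge2$, the count is hypergeometric, and its mean $rr'/n$ is within $2$ of $m$. So whp $(z-m)^2\le C(1+m)\log^2n$ for all such $u,v$. Use (A4) when $z\ge2$ or $m\ge1$, and use $h\le m\tilde m\le4m^2$ otherwise. This yields
$$h\le C\log^2n\,\big(1\{z\ge2\}+\min(m,m^2)\big).$$
The set $\{z\ge2\}$ lies in $\{|u|\le D_x,\ |v|\le D_y,\ |uv|\le M\}$, which has area
$$4D_xD_y\,\frac Rn\Big(1+\log\frac nR\Big)\le CD_xD_y\Big(\frac Rn+\frac1{n^2}\Big)\log n.$$
Integrating $h$ and applying (A6) to both samples proves (A7). ∎

### A1.2 Expansion under a low moment

In this subsection, $F$ and $G$ have a finite moment of order $b>1$, and $\mathbf x,\mathbf y$ are independent samples from them. Define $\varphi(x)\in L^2(\mathbb R)$ by $\varphi(x)(u)=I_u(x)-\mathbb EI_u(x_1)$, and define $\psi$ likewise from $G$. Then $\langle\varphi(x),\varphi(x')\rangle$ is the doubly centered version of $k$. Since $\int\mathbb EI_u(x_1)\,du=\mathbb E|x_1|$,
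$$\langle\varphi(x),\varphi(x')\rangle=k(x,x')+O(1)=O\big(1+\min(|x|,|x'|)\big)\tag{A9}$$
uniformly in $x,x'$. The covariance operator of $\varphi(x_1)$ has eigenvalues $\lambda_i(F)$, so the kernel in (A9) has $L^2(F\otimes F)$ norm $\sigma_F$.

Put
$$\xi_i=\varphi(x_i)\otimes\psi(y_i),\qquad W_i=(1+|x_i|)(1+|y_i|),\qquad\eta=\frac{b-1}{b+1},\qquad\tau=n^{1-\eta}.$$
Then $\|\xi_i\|^2\le CW_i$ and $\tau^{-b}=n^{-1-\eta}$. Markov's inequality gives
$$P(W_1>\tau)\le Cn^{-1-\eta},\quad\mathbb E[W_1^{1/2};W_1>\tau]\le Cn^{-(1+3\eta)/2},\quad\mathbb E[W_1;W_1>\tau]\le Cn^{-2\eta}.\tag{A10}$$
Let $\mathcal I=\{i:W_i>\tau\}$, let $\mathcal B$ be its complement, and set
$$S=n^{-1/2}\sum_{i\in\mathcal B}\xi_i,\qquad\tilde T=\frac{\|S\|^2}{\sigma_F\sigma_G}-\Lambda,\qquad T=n\,\mathrm{Dcor}_n(\mathbf x,\mathbf y).$$

**Lemma A2.** *The following hold whp:*

- *(a) $T=\tilde T+O(n^{-c})$ if $\mathcal I=\emptyset$;*
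- *(b) $T\le\tilde T+C(1+R)$;*
- *(c) $cn\le D_x\le C(n+A_x)$, and likewise for $\mathbf y$.*

*Proof.* **Concentration.** By (A10), whp $|\mathcal I|\le C$. For any function $g$ with $|g(x_j,y_j)|\le CW_j$, Bernstein's inequality and (A10) give, whp and with constants uniform in $g$,
$$\sum_{j\in\mathcal B}g(x_j,y_j)=n\,\mathbb Eg+O(n^{1-\eta/3}).\tag{A11}$$
In particular, $\sum_{\mathcal B}W_j\le Cn$. The Hilbert space inequality and (A10) show that whp the vectors $U=\sum_{\mathcal B}\varphi(x_j)$, $V=\sum_{\mathcal B}\psi(y_j)$ and $\sqrt nS$ have norm at most $\sqrt n\log n$.

**Numerator.** We may evaluate (A2) with $\bar K_{ij}=\langle\varphi(x_i),\varphi(x_j)\rangle$ and $\bar L_{ij}=\langle\psi(y_i),\psi(y_j)\rangle$ for $i\ne j$. By (A9), $|\bar K_{ij}\bar L_{ij}|\le CW_j$ however large $(x_i,y_i)$ is. Given $(x_i,y_i)$, this product has mean zero. Applying (A11) conditionally, whp
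$$\sum_{j\in\mathcal B\setminus\{i\}}\bar K_{ij}\bar L_{ij}=O(n^{1-\eta/3})\quad\text{for every }i.$$
This is the step that makes a single outlier harmless. With $\Delta=(n+A_x)(n+A_y)/n^2$, it follows that
$$\frac1n\sum_{i\ne j}\bar K_{ij}\bar L_{ij}=\|S\|^2-\mathbb E\|\xi_1\|^2+O(n^{-\eta/3})+1\{\mathcal I\ne\emptyset\}\,O(M/n+\Delta).$$
By (A9), the row sums satisfy
$$\bar K_{i\cdot}=\langle\varphi(x_i),U\rangle+O(1+|x_i|)\quad(i\in\mathcal B),\qquad\bar K_{i\cdot}=O(n+A_x)\quad(i\in\mathcal I).$$
Consequently $\bar K_{\cdot\cdot}=O((n+A_x)\log^2n)$, $\sum_{\mathcal I}\bar K_{i\cdot}\bar L_{i\cdot}=O(|\mathcal I|n^2\Delta)$, and
$$\sum_{i\in\mathcal B}\bar K_{i\cdot}\bar L_{i\cdot}=\sqrt n\langle S,U\otimes V\rangle+O\Big(\sqrt n\log n\sum_{i\in\mathcal B}W_i\Big)=O(n^{3/2}\log^3n).$$
We have $\mathbb E\|\xi_1\|^2=\sigma_F\sigma_G\Lambda$, and $\Delta\le4$ when $\mathcal I=\emptyset$. Substituting into (A2) gives
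$$H(\mathbf x,\mathbf y)/n=\sigma_F\sigma_G\tilde T+O(n^{-c})+1\{\mathcal I\ne\emptyset\}\,O(M/n+\Delta).\tag{A12}$$

**Denominator.** Put $\hat\sigma(\mathbf x)=\sqrt{H(\mathbf x,\mathbf x)}/n$. Let $\mathbf x^\circ$ be $\mathbf x$ clipped to $[-\ell,\ell]$, where $\ell=n^{1/8}$, and let $F^\circ$ be the clipped law.

The quantity $H(\mathbf x,\mathbf y)/(n(n-3))$ is the average of $K_{ij}(L_{ij}+L_{i'j'}-2L_{ii'})$ over distinct $i,j,i',j'$ [18]. For $(\mathbf x^\circ,\mathbf x^\circ)$, this U-statistic has mean $\sigma_{F^\circ}^2$ and kernel $O(n^{1/4})$. Hoeffding's inequality gives $\hat\sigma(\mathbf x^\circ)=\sigma_{F^\circ}+O(n^{-c})$ whp.

Clipping lowers $k(x,x')$ by $(k(x,x')-\ell)_+$, whose square is at most $(|x|-\ell)_+(|x'|-\ell)_+$. Population double centering and U-centering are both orthogonal projections, so
$$|\sigma_F-\sigma_{F^\circ}|\le\mathbb E(|x_1|-\ell)_+=O(n^{-c}),\qquad|\hat\sigma(\mathbf x)-\hat\sigma(\mathbf x^\circ)|\le\frac1n\sum_i(|x_i|-\ell)_+.$$
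If $\mathcal I=\emptyset$, the last average is $O(n^{-c})$ by (A11). Together with (A12) and $\|S\|\le\log n$, this proves (a).

Clipping restricts the integral (A3) to $|u|,|v|<\ell$, and $h\ge0$ when $\mathbf y=\mathbf x$. Hence, whatever $\mathcal I$ is, whp $\hat\sigma(\mathbf x)\ge\hat\sigma(\mathbf x^\circ)\ge\sigma_F-O(n^{-c})$. Combined with (A6), this gives $\hat\sigma(\mathbf x)\hat\sigma(\mathbf y)\ge c\Delta$. Combined with (A8), it gives $D_x\ge cn$. Also,
$$D_x\le\sum_i\min(|x_i|,A_x)\le\sum_{i\in\mathcal B}W_i+|\mathcal I|A_x,$$
which completes (c). Finally, (A12) yields
$$T\le\frac{\|S\|^2+C(M/n+\Delta)}{\hat\sigma(\mathbf x)\hat\sigma(\mathbf y)}\le\tilde T+C+\frac{CM}{n\Delta},$$
and $M/(n\Delta)\le CR$ by (c). This proves (b). ∎

For a pair of columns $e=(s,t)$, write $S_e$, $T_e$, $\tilde T_e$ and $\mathcal I_e$ for the objects above. The next lemma uses Lindeberg's replacement method with relative errors. See [19] for earlier relative-error estimates for norms of sums.

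**Lemma A3.** *Suppose all coordinates are independent, and fix $\nu\ge1$ and $C_0>0$. Uniformly over distinct pairs $e_1,\dots,e_\nu$ and over $\beta\le C_0\log n$,*
$$P(\tilde T_{e_1}>\beta,\dots,\tilde T_{e_\nu}>\beta)=(1+o(1))\,P(Q>\beta)^\nu.$$
*This remains true if one observation is omitted from the sums $S_e$.*

*Proof.* Write $(S_{e_j})_{j\le\nu}=\sum_i\zeta_i$, where $\zeta_i$ is the contribution of observation $i$. Before truncation, the $\nu$ blocks are centered and uncorrelated, because a product of two distinct blocks contains a centered factor independent of the other factors. Let $\zeta_i'$ be independent centered Gaussian vectors with that untruncated covariance. The blocks of $\sum_i\zeta'_i$ are independent, and each turns $\tilde T$ into a copy of $Q$.

Let $d=n^{-\eta/8}$ and $\rho(\mathbf v)=(1+\|\mathbf v\|^2)^{1/2}$. For $\rho_0\in\mathbb R$, put
$$\Phi(\mathbf v_1,\dots,\mathbf v_\nu)=\prod_{j\le\nu}\big(1+e^{-(\rho(\mathbf v_j)-\rho_0)/d}\big)^{-1}.$$
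For $l=1,2,3$, the $l$th derivative of $\log\Phi$ has norm at most $Cd^{-l}$. Therefore $\|\Phi^{(l)}(\mathbf v+\mathbf v')\|\le Cd^{-l}e^{C\|\mathbf v'\|/d}\,\Phi(\mathbf v)$.

We have $\|\zeta_i\|\le Cn^{-\eta/2}$, $\mathbb E\|\zeta_i\|^3\le Cn^{-1-\eta/2}$ and $\mathbb E\|\zeta_i'\|^3e^{C\|\zeta'_i\|/d}\le Cn^{-3/2}$. The effect of truncation on the first two moments is bounded by (A10). Taylor's formula thus gives
$$|\mathbb E\Phi(\mathbf v+\zeta_i)-\mathbb E\Phi(\mathbf v+\zeta_i')|\le\frac Cn\Big(\frac{n^{-3\eta/2}}d+\frac{n^{-2\eta}}{d^2}+\frac{n^{-\eta/2}}{d^3}\Big)\Phi(\mathbf v)\le Cn^{-1-\eta/8}\,\Phi(\mathbf v).$$
The Lipschitz bound on $\log\Phi$ also gives $\mathbb E\Phi(\mathbf v+\zeta_i')=(1+o(1))\Phi(\mathbf v)$ uniformly in $\mathbf v$. So each replacement of $\zeta_i$ by $\zeta_i'$ multiplies the expectation by $1+O(n^{-1-\eta/8})$, and filling in an omitted summand multiplies it by $1+o(1)$. Hence $\mathbb E\Phi(\sum\zeta_i)\sim\mathbb E\Phi(\sum\zeta_i')$ uniformly in $\rho_0$.

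Up to an additive error $\nu e^{-1/\sqrt d}$, the function $\Phi$ lies between the indicators of $\{\min_j\rho(\mathbf v_j)>\rho_0\pm\sqrt d\}$. For $-\Lambda\le\beta\le C_0\log n$, the relevant $\rho_0$ is $O(\sqrt{\log n})$, so shifting it by $2\sqrt d$ shifts $\beta$ by $o(1)$. By (A1) and the continuity of the law of $Q$, this changes $P(Q>\beta)$ by a factor $1+o(1)$. The additive error is negligible because $P(Q>\beta)\ge n^{-C}$. For $\beta<-\Lambda$, both probabilities in the lemma equal one. ∎

### A1.3 Existence of coinciding outliers

**Lemma A4.** *In the balanced model, let $\ell\in\{1,2\}$, let $u,v>0$ depend on $n$, and put $f=\max\{P(X^1>u),P(X^1<-u)\}$. Suppose that along a sequence of sample sizes,*
$$nf^2\to0,\qquad p^2(nf^2)^\ell\to\infty,\qquad P\Big(\sum_i|x_i^1|>v\Big)\to0.$$
*Then with probability tending to one along this sequence, there are columns $\mathbf X^s,\mathbf Y^t$ and $\ell$ rows such that:*

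- *the $2\ell$ entries in those rows all exceed $u$, or all lie below $-u$;*
- *in each of the two columns, the absolute values of the other entries sum to at most $v$.*

*For $\ell=2$, this event implies $R_n\ge nu^2/(u+v)^2$.*

*Proof.* By symmetry, take $f=P(X^1>u)$. Let $E_{st}$ be the stated event for the pair $(s,t)$, with entries exceeding $u$, and let $Z=\sum_{s,t}1(E_{st})$. By requiring that no further row exceed $u$ in both columns, we get
$$P(E_{st})\ge\binom n\ell f^{2\ell}(1-o(1)).$$
Hence $\mu=\mathbb EZ\asymp p^2(nf^2)^\ell\to\infty$.

Events with no common column are independent. If two events share one column, let $r\sim\mathrm{Bin}(n,f)$ count its entries above $u$. Their joint probability is at most
$$\mathbb E\binom r\ell^2f^{2\ell}\le Cf^{2\ell}\big((nf)^{2\ell}+(nf)^\ell\big).$$
There are $O(p^3)$ such pairs of events, so
$$\frac{\operatorname{Var}Z}{\mu^2}\le\frac1\mu+\frac Cp+\frac C{p(nf)^\ell}.$$
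This tends to zero because $p(nf)^\ell\asymp n^{\ell/2}\sqrt\mu$. Hence $P(Z>0)\to1$.

If $\ell=2$ and the rows are $i,j$, then $D_x=\int(r-1)_+\,du\le K_{ij}+v$, and likewise $D_y\le L_{ij}+v$. Since $K_{ij},L_{ij}\ge u$, the bound on $R_n$ follows. ∎

## A2 Theorem Proofs

Write $M_n=\max_{s,t}M(\mathbf X^s,\mathbf Y^t)$. Suppose $\delta(X,Y)=0$ and both laws have a finite moment of order $b>0$. Since $k(x,x')^2\le|xx'|$, Markov's inequality and a union bound give
$$P(M_n>\beta)\le CNn^2\beta^{-2b}.\tag{A13}$$

### Proof of Theorem 1

Apply Lemma A1 to every pair, using $\iint\min(m,m^2)\le D_xD_y/(n-2)$. ∎

### Proof of Theorem 2

Set $\beta_n=w(2\log N-\log\log N+\gamma)-\Lambda$ and $\mu=\omega\pi^{-1/2}e^{-\gamma/2}$. By (A1), $NP(Q>\beta_n+\varepsilon_n)\to\mu$ whenever $\varepsilon_n\to0$. By Lemma A3, the $\nu$th factorial moment of $\#\{e:\tilde T_e>\beta_n+\varepsilon_n\}$ tends to $\mu^\nu$. This count is therefore asymptotically Poisson, and
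$$P\big(\max_e\tilde T_e\le\beta_n+\varepsilon_n\big)\to e^{-\mu}.\tag{A14}$$

We now dispose of the pairs with $\mathcal I_e\ne\emptyset$. By (A1), $P(Q>\beta-\beta')\le Ce^{\beta'/w}P(Q>\beta)$ for all $\beta$ and all $\beta'\ge0$. Put $\varepsilon=\eta w/2$. If $i\in\mathcal I_e$, then $S_e$ equals the sum with observation $i$ omitted, and that sum is independent of observation $i$. Lemma A3 and (A10) give
$$\sum_eP(\mathcal I_e\ne\emptyset,\ \tilde T_e>\beta_n-\varepsilon\log n)\le CNn^{-\eta}n^{\varepsilon/w}P(Q>\beta_n)=O(n^{-\eta/2}).$$
So with probability tending to one, every such pair has $\tilde T_e\le\beta_n-\varepsilon\log n$. It also has $T_e\le\beta_n$, by Lemma A2(b) and $R_n=o_P(\log n)$. Every other pair has $T_e=\tilde T_e+O(n^{-c})$ by Lemma A2(a). Thus (1) follows from (A14).

It remains to check the two cases. In case (a), (A13) gives $M_n=O_P(n)$, so $R_n=O_P(1)$ by Lemma A2(c). In case (b), the inequality $M\le D_xA_y$ gives $R\le nA_y/D_y$. Hence whp $R_n\le C\max_{i,t}|y_i^t|$, which is $O_P(\sqrt{\log n})$. ∎

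### Proof of Theorem 3

Write $K^s_{ij}=k(x_i^s,x_j^s)$ and $K^*_{ij}=\max_sK^s_{ij}$, and define $L^t_{ij}$ and $L^*_{ij}$ likewise. Put
$$\pi_n(B)=P(K^*_{12}L^*_{12}>Bn\log n).$$
If $n^2\pi_n(B)\to0$ for one $B>0$, then the same holds for all $B>0$. To see this, take $\varepsilon<B$ and $n'=\lfloor\varepsilon n/B\rfloor$. The coordinates at sample size $n$ can be covered by a bounded number of blocks of sizes $p_{n'}$ and $q_{n'}$. Hence $\pi_n(\varepsilon)\le C\pi_{n'}(B)$.

Let $f_n$ be the quantity $f$ of Lemma A4 at $u=\sqrt n\log n$. We will use twice that
$$npf_n^2=O(1)\quad\Longrightarrow\quad\mathbb E|X^1|^b<\infty\ \text{ for all }0<b<1+\kappa.\tag{A15}$$
Indeed, the left side implies $P(|X^1|>u)\le u^{-1-\kappa+o(1)}$.

**4 ⇒ 1.** We have $\pi_n(1)\ge c\min(1,pf_n^2)^2$, so (A15) applies. A union bound over pairs of rows gives $M_n=o_P(n\log n)$. Lemma A2(c) then gives $R_n=o_P(\log n)$, and Theorem 2 applies.

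**1 ⇒ 2.** If $w<1$, then $n\,\mathrm{MDcor}_n/\log N\to2w<2$ in probability, and the type 1 error tends to zero. If $w=1$, then $Q\sim\chi_1^2-1$, and the error tends to $\alpha$.

**2 ⇒ 3.** At every level, the critical value is eventually below $5\kappa\log n$. Let $\alpha\downarrow0$.

**3 ⇒ 4.** By Theorem 1, $P(R_n\le C\log n)\to1$. The finite mean gives $nf_n^2\to0$. Suppose $npf_n^2\to\infty$ along a subsequence. Lemma A4 with $\ell=2$ and $v=2n\mathbb E|X^1|$ would then give $R_n\ge c\log^2n$, a contradiction. So (A15) applies.

Fix $b=1+9\kappa/10$. The probability that some column has two entries above $n$ in absolute value is $O(n^{\kappa+2-2b})=o(1)$. By Lemma A2(c), with probability tending to one every column has $D\le Cn$. Hence $P(M_n>Bn\log n)\to0$ for some $B\ge1$.

Let $E_{ij}=\{K^*_{ij}L^*_{ij}>Bn\log n\}$. Call $(s,t)$ a witness of $E_{ij}$ if $K^s_{ij}L^t_{ij}>Bn\log n$. We bound $P(E_{12}\cap E_{13})$ in two parts.

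First, suppose the two events have witnesses with no common column. Color each column red or blue by an independent fair coin. With probability at least $1/16$, $E_{12}$ then has a red witness and $E_{13}$ has a blue one. Given the coloring, these two occurrences are independent. This part therefore has probability at most $16\pi_n(B)^2$.

Second, suppose they have witnesses with the same $s$. Then
$$\max_s(K_{12}^sK_{13}^s)\cdot L_{12}^*L_{13}^*>n^2.$$
Since $(K^s_{12}K^s_{13})^{3/2}\le|x^s_1x^s_2x^s_3|$, we have $\mathbb E\max_s(K^s_{12}K^s_{13})^{3b/2}\le Cp$. Separating $t=t'$ from $t\ne t'$ and using Jensen's inequality,
$$\mathbb E(L^*_{12}L^*_{13})^{3b/2}\le Cq+\Big(\sum_{t\ne t'}\mathbb E(L^t_{12}L^{t'}_{13})^{2b}\Big)^{3/4}\le Cq^{3/2}.$$
By Markov's inequality, this part has probability $O(n^{5\kappa/2-3b})=o(n^{-3})$. The case of a common $t$ is symmetric.

Let $Z=\sum_{i<j}1(E_{ij})$ and $\mu=\mathbb EZ=\binom n2\pi_n(B)$. Events on disjoint pairs of rows are independent, so $\mathbb EZ^2\le\mu+16\mu^2+o(1)$. Therefore
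$$\frac{\mu^2}{\mu+16\mu^2+o(1)}\le P(Z>0)=P(M_n>Bn\log n)\to0.$$
This forces $\mu\to0$, which gives statement 4.

The two moment assertions follow from Theorem 2(a) and (A15). ∎

### Proof of Theorem 4

Part 1 follows from Theorem 2(a). For the other parts, put $a'=\min(a,1)$, so that
$$\theta=1+\frac{1+\kappa}a-\frac2{a'}.$$
Let $\varepsilon>0$ be small. Whp, every column satisfies
$$D\ge n^{1/a'-\varepsilon}.\tag{A16}$$
For $a>1$, this follows from Lemma A2(c). For $a\le1$, the number of entries above $n^{1/a-\varepsilon}$ in absolute value is binomial with mean $n^{a\varepsilon+o(1)}$. Whp there are at least three such entries, and two of them share a sign.

Taking $b<a$ close to $a$ in (A13) gives $M_n\le n^{(1+\kappa)/a+\varepsilon}$ with probability tending to one. Thus
$$P(R_n\le n^{\theta+3\varepsilon})\to1.\tag{A17}$$

**Part 2.** Here $\theta>0$. The upper bound follows from (A17), Theorem 1 and $\mathrm{MDcor}_n\le1$. For the lower bound, apply Lemma A4 with
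$$\ell=2,\qquad u=n^{(1+\kappa)/(2a)-\varepsilon},\qquad v=n^{1/a'+\varepsilon}.$$
Its first two conditions hold because $nf^2=n^{-\kappa+2a\varepsilon+o(1)}$. The third follows from Markov's inequality, using the mean if $a>1$, and using $\mathbb E(\sum_i|x^1_i|)^b\le n\mathbb E|X^1|^b$ for $b<a$ if $a\le1$. With probability tending to one,
$$R_n\ge\frac{nu^2}{(u+v)^2}\ge\frac14n^{\min(1,\,\theta-4\varepsilon)}.$$
Theorem 1 transfers this bound to $n\,\mathrm{MDcor}_n$.

**Part 3.** Here $\theta<0$ and $a<1$. By (A17), it remains to bound the last term of (A7). Let $D_x'=\int r\,1\{r>n^{1/3}\}\,du$, and define $D_y'$ likewise. When $r,r'\le n^{1/3}$, we have $m^2\le2n^{-1/3}m$. Hence
$$\frac n{D_xD_y}\iint\min(m,m^2)\le C\Big(n^{-1/3}+\frac{D_x'}{D_x}+\frac{D_y'}{D_y}\Big).$$
Put $u_0=n^{3/(4a)}$. Then $\mathbb E\min(|X^1|/u_0,1)\le n^{-3/4+o(1)}$, so Bernstein's inequality gives whp
$$\sum_i\min(|x_i|,u_0)\le u_0\,n^{1/4+\varepsilon}.$$
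In particular, $r(u)\le n^{1/3}$ for $|u|\ge u_0$, and so $D_x'\le u_0n^{1/4+\varepsilon}$. By (A16),
$$D_x'/D_x\le n^{-(1/a-1)/4+2\varepsilon}.$$
For small $\varepsilon$, every term in the parentheses of (A7) is therefore $O(n^{-c})$, simultaneously for all pairs. ∎

### Proof of Corollary 1

For part 1, compare Theorem 4 with the critical value $(4\kappa+o(1))\log n$. When $a>1+\kappa$, we have $w<1$ because $F$ has unbounded support.

For part 2, the proof of Theorem 2 uses more than $\delta(X,Y)=0$ only in deriving (A14). Replacing that step by a union bound gives
$$\limsup_nP(n\,\mathrm{MDcor}_n>\beta_n)\le\omega\pi^{-1/2}e^{-\gamma/2}.$$
Since $w<1$, the critical value eventually exceeds $\beta_n$ for each fixed $\gamma$. Let $\gamma\to\infty$. ∎

### Proof of Theorem 5

With ordinary double centering, the integrand in (A3) becomes
$$(z-rr'/n)^2\ge1\{z\ge1\}-2rr'/n.$$
The norm bound (A8) becomes $\int r\,du=\sum_i|x_i|$. The set $\{z\ge1\}$ has area at least $\max_i|x_iy_i|$, and the biased statistic is nonnegative. Therefore
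$$n\,\mathrm{Dcor}_n^{\mathrm b}(\mathbf x,\mathbf y)\ge\frac{n\max_i|x_iy_i|}{\sum_i|x_i|\sum_i|y_i|}-2.$$
Apply Lemma A4 with $\ell=1$, $u=n^{1/2+\varepsilon}$ and $v=2n\mathbb E|X^1|$. Here $nf^2=n^{1-a-2a\varepsilon+o(1)}$, so its conditions hold for small $\varepsilon$ when $1<a<1+2\kappa$. With probability tending to one,
$$n\,\mathrm{MDcor}_n^{\mathrm b}\ge\frac{nu^2}{(u+v)^2}-2\ge cn^{2\varepsilon}.\qquad∎$$
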